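# Pseudomonotone maps and contraction flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal monotone maps are the generators of contraction semigroups. We prove a counterpart of this theorem for pseudomonotone maps, in which semigroups are replaced by *contraction flows*: families of curves, any two of which can be traversed, one waiting for the other when necessary, so that their distance never increases. In finite dimensions, every pseudomonotone map with nonempty values on a closed convex set generates a unique contraction flow, without any continuity assumption. In a Hilbert space the same holds for upper semicontinuous pseudomonotone maps with nonempty, convex, weakly compact values, and it can fail without continuity. Conversely, every contraction flow has exactly one saturated generator in a somewhat larger class, the quasimonotone maps whose local Minty solutions are global. We characterize these generators by means of a single valued resolvent. In finite dimensions all saturated maps of the class occur. As applications we obtain dimension-free estimates for the proximal point method and, under further assumptions, for the projection method.

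**Keywords:** Variational inequality; Pseudomonotone map; Contraction semigroup; Minty's theorem; Differential inclusion; Cutting plane property.

**Mathematics Subject Classification 2020:** 47H04; 47H20; 49J40; 34G25.

# 1 Introduction

A central result on monotone maps says that the maximal monotone maps of a Hilbert space are exactly the generators of contraction semigroups. It is due to Kōmura [19, 20] and to Crandall and Pazy [9]. It rests on Minty's theorem [22] and is complemented by the exponential formula [8]; see [3]. Pseudomonotone maps have replaced monotone ones in much of the theory of variational inequalities, but we know of no such result for them.

There is an obvious obstacle: a pseudomonotone map remains pseudomonotone when it is multiplied by an arbitrary positive function. Hadjisavvas [15] built an equivalence relation on this fact, and Hadjisavvas and Schaible [16] observed that their cutting plane algorithm depends only on the equivalence class of the map. A class prescribes directions of motion but no speeds, so it cannot determine a semigroup.

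Nor does a class always contain a monotone map. In $\mathbb R^2$, let $T=e_2$ on the open upper half-plane and $T=e_1$ elsewhere. This map is pseudomonotone. If $\lambda T$ were monotone for a positive function $\lambda$, we would have $\lambda(0,0)/\varepsilon\le\lambda(1,\varepsilon)\le\lambda(1,1)$ for all $\varepsilon\in(0,1)$, which is impossible.

The purpose of this paper is to show that the generation theorem survives when time is discarded. Of any two moving points, at least one can advance without increasing their distance, and the cutting planes decide which one.

In Section 2 we introduce m-pseudomonotone maps, which include the pseudomonotone maps with nonempty values on a closed convex set, and we prove a Minty theorem for them. In Section 3 we show that their orbits are unique and can be synchronized, and we prove an exponential formula. Section 4 contains the main result, a one-to-one correspondence between contraction flows and their generators (Theorem 14). In finite dimensions every m-pseudomonotone map generates a flow (Theorem 16), and contracting families of merely continuous curves are locally of this form (Theorem 17).

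In Section 5 we treat upper semicontinuous pseudomonotone maps with convex, weakly compact values in a Hilbert space. We prove that

$$x'(\theta)\in -T(x(\theta))-N_K(x(\theta)),\qquad x(0)=x_0 \tag{1}$$

has a solution, which is unique up to a change of time (Theorem 20). For continuous maps on the whole space, generating a contraction flow turns out to be equivalent to pseudomonotonicity (Corollary 21). In Section 6 we apply the results to the projection method and to pseudomonotone$_*$ maps.

The closest earlier work is the following. Existence for (1) is classical in finite dimensions [18]. In Hilbert spaces, where Peano's theorem fails [13], it is known for maximal monotone right-hand sides [3] and for Lipschitz maps [7]. For a smooth map without zeros, pseudomonotonicity means that $\langle T'(x)h,h\rangle\ge0$ for $h\perp T(x)$ [10]. Conditions of this type, and the idea of comparing orbits after a change of time, go back to Borg [2] and to Hartman and Olech [17].

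For quasiconvex functions, descent curves in $\mathbb R^n$ were studied in [11, 12, 21], with uniqueness in [21]. There the value of the function is a common clock for all curves, as in Moreau's sweeping process [23]. We assume neither smoothness nor a potential. Finally, Brito, Lara and Yuan [4] recently gave conditions under which $I+cT$ is surjective for a pseudomonotone map with a zero. That resolvent may be multivalued, and we use a different one.

We now fix the notation. Throughout, $H$ is a real Hilbert space, $K\subseteq H$ is nonempty, closed and convex, and $N_K(x)$ is the normal cone to $K$ at $x$. Maps $T:K\to2^H$ may have empty values, and inclusions between maps refer to their graphs. The solution sets of the Stampacchia and Minty variational inequalities are

$$S(T,K)=\{x\in K:0\in T(x)+N_K(x)\},$$
$$S_M(T,K)=\{x\in K:\langle v,x-y\rangle\le0\ \text{ for all }(y,v)\in\operatorname{gr}T\}.$$

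The second set is closed and convex. Following [1], a point $x\in K$ is a *local Minty solution* if $\langle v,x-y\rangle\le 0$ for all $(y,v)\in\operatorname{gr}T$ with $y$ in some neighborhood of $x$.

**Definition 1** *A map $T:K\to2^H$ is called:*

*(i) pseudomonotone, if $\langle u,y-x\rangle\ge0$ implies $\langle v,y-x\rangle\ge0$ for all $(x,u),(y,v)\in\operatorname{gr}T$;*

*(ii) quasimonotone, if $\langle u,y-x\rangle>0$ implies $\langle v,y-x\rangle\ge0$ for all such pairs.*

By contraposition, (i) is equivalent to the same implication with both inequalities strict.

A curve has *unit speed* if it is 1-Lipschitz and its derivative has norm one almost everywhere.

**Definition 2** *A contraction flow on $K$ assigns to each $x\in K$ a length $\ell_x\in[0,+\infty]$ and a unit speed curve $\gamma_x:I_x\to K$, where $I_x=[0,\ell_x]\cap\mathbb R$ and $\gamma_x(0)=x$, so that the following hold.*

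*(F1) For $s\in I_x$, the curve assigned to $\gamma_x(s)$ is $\gamma_x(s+\cdot)$.*

*(F2) For all $x,y\in K$ there are nondecreasing functions $a,b$ on $[0,\ell_x+\ell_y]\cap\mathbb R$, with values in $I_x$ and $I_y$ respectively, such that $a(\tau)+b(\tau)=\tau$ and $\|\gamma_x(a(\tau))-\gamma_y(b(\tau))\|$ is nonincreasing.*

*The points with $\ell_x=0$ are called rest points.*

If one curve has infinite length, (F2) allows the other to wait indefinitely. We return to this point in Section 6.

# 2 A Minty theorem

**Definition 3** *A map $T:K\to2^H$ is called m-pseudomonotone if it is quasimonotone and every local Minty solution belongs to $S_M(T,K)$.*

**Proposition 4** *A pseudomonotone map with nonempty values on $K$ is m-pseudomonotone.*

**Proof.** The map is quasimonotone. Let $w\in K\setminus S_M(T,K)$, so that $\langle v,w-y\rangle>0$ for some $(y,v)\in\operatorname{gr}T$. Take $z=w+t(y-w)$ with $t\in(0,1)$, and $u\in T(z)$. Since $\langle v,z-y\rangle>0$, we get $\langle u,z-y\rangle>0$, that is, $\langle u,w-z\rangle>0$. As $t$ may be arbitrarily small, $w$ is not a local Minty solution. ■

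In the rest of this section and in Section 3, $T$ is m-pseudomonotone and $Z=S_M(T,K)$. For $x\in K$ set

$$V_T(x)=\{y\in K:\langle v,x-y\rangle>0\text{ for some }v\in T(y)\},\qquad W_T(x)=V_T(x)\cup Z.$$

Thus $V_T(x)$ consists of the points at which some cutting plane cuts off $x$, and it is empty exactly when $x\in Z$. For fixed $y$, the sets $\{x:y\in V_T(x)\}$ and $\{x:y\in W_T(x)\}$ are open in $K$.

The *saturation* of $T$ is the map

$$\overline T(x)=\{u\in H:\langle u,y-x\rangle\le0\ \text{ for all }y\in W_T(x)\},\qquad x\in K,$$

and $T$ is *saturated* if $T=\overline T$. This is a variant of the quasimonotone polar of [6] and of the map $\hat T$ of [15]. Its values are closed convex cones. Quasimonotonicity and the definition of $Z$ give

$$\mathbb R_+T(x)+N_K(x)\subseteq\overline T(x). \tag{2}$$

For $w\in K$, let $A_T(w)$ be the set of $p\in K$ such that $\langle v,p-z\rangle\le0$ for all $(z,v)\in\operatorname{gr}T$ with $z$ in some neighborhood of $w$. This set is convex and contains $Z$. By Definition 3,

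$$w\in A_T(w)\ \Rightarrow\ w\in Z. \tag{3}$$

We also have

$$u\in\overline T(x),\ \langle u,w-x\rangle>0\ \Rightarrow\ x\in A_T(w), \tag{4}$$

because $\langle u,z-x\rangle>0$ for $z$ near $w$, so that $z\notin V_T(x)$. From (2), (3) and (4) we obtain

$$W_T(w)\subseteq A_T(w),\qquad w\notin\operatorname{conv}V_T(w). \tag{5}$$

**Proposition 5** *The map $\overline T$ is the largest quasimonotone extension of $T$ for which all points of $Z$ are Minty solutions. If $T\subseteq T_1\subseteq\overline T$, then $T_1$ is m-pseudomonotone, $S_M(T_1,K)=Z$ and $\overline{T_1}=\overline T$. In particular, $\overline T$ is saturated.*

**Proof.** Suppose that $u\in\overline T(x)$, $v\in\overline T(y)$, $\langle u,y-x\rangle>0$ and $\langle v,x-y\rangle>0$. Let $w=(x+y)/2$. By (4), $x,y\in A_T(w)$, so $w\in Z$ by (3). Then $\langle u,w-x\rangle\le0$, a contradiction. Hence $\overline T$ is quasimonotone. The rest of the first assertion follows from the definition of $\overline T$.

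Let $T\subseteq T_1\subseteq\overline T$. Then $Z\subseteq S_M(T_1,K)$. Every local Minty solution for $T_1$ is one for $T$, hence lies in $Z$. So $T_1$ is m-pseudomonotone with Minty solution set $Z$. The inclusion $W_T(x)\subseteq W_{T_1}(x)$ gives $\overline{T_1}\subseteq\overline T$. The first assertion, applied to $T_1$, gives the reverse inclusion. ■

Minty's theorem solves $y\in x+\lambda T(x)$ for a prescribed $\lambda$. We prescribe the length of the step instead. As usual, $d(y,\emptyset)=+\infty$.

**Theorem 6** *For every $y\in K$ and $r>0$ there is exactly one $x\in K$ such that*

$$y-x\in\overline T(x),\qquad \|y-x\|=\min\{r,d(y,Z)\}.$$

*If $d(y,Z)\le r$, this point is the projection of $y$ onto $Z$.*

**Proof.** Two solutions $x,x'$ are equidistant from $y$, so

$$\langle y-x,x'-x\rangle=\langle y-x',x-x'\rangle=\tfrac12\|x-x'\|^2.$$

Since $\overline T$ is quasimonotone, $x=x'$. If $d(y,Z)\le r$, the projection is a solution because $\overline T=N_Z$ on $Z$.

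Assume that $d(y,Z)>r$, and let $B=\{z\in K:\|z-y\|\le r\}$. Take finitely many $(z_i,v_i)\in\operatorname{gr}T$ with $z_i\in B$. By (5), the closed subsets

$$F_i=\Big\{\lambda:\Big\langle v_i,\sum_j\lambda_jz_j-z_i\Big\rangle\le0\Big\}$$

of the standard simplex satisfy the hypothesis of the Knaster–Kuratowski–Mazurkiewicz lemma. So they have a common point. Since $B$ is weakly compact, there is $x\in B$ with $\langle v,x-z\rangle\le0$ for all $(z,v)\in\operatorname{gr}T$ with $z\in B$.

Thus $x\in A_T(w)$ for every $w\in K$ with $\|w-y\|<r$. No such $w$ lies in $Z$, so (3) gives $\|x-y\|=r$.

Suppose that $\langle y-x,z-x\rangle>0$ for some $z\in W_T(x)$. For small $t>0$, the point $w=x+t(z-x)$ satisfies $\|w-y\|<r$ and $z\in W_T(w)\subseteq A_T(w)$. By convexity $w\in A_T(w)$, which contradicts (3). Hence $y-x\in\overline T(x)$. ■

We denote this point by $R_ry$. Note that $\|y-R_ry\|=r$ whenever $R_ry\notin Z$. The covering argument above is that of [1]. For the subdifferential of a convex function, $R_r$ is essentially the ball-proximal map of [14].

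# 3 Orbits and their synchronization

**Definition 7** *An arc of $T$ is a locally absolutely continuous curve $\gamma$ in $K$ such that $-\gamma'(s)\in\overline T(\gamma(s))$ for almost every $s$. An orbit is a unit speed arc which is defined either on $[0,+\infty)$, or on an interval $[0,\ell]$ with $\gamma(\ell)\in Z$.*

When convenient, we extend a curve on $[0,\ell]$ to $[0,+\infty)$ by its final value. An arc extended in this way is still an arc.

**Lemma 8** *A locally absolutely continuous curve $\gamma$ in $K$ is an arc if and only if, for every $y\in K$, the function $\|\gamma(\cdot)-y\|$ is nonincreasing on each interval on which $y\in W_T(\gamma(\cdot))$. In that case $-\gamma'_+(s)\in\overline T(\gamma(s))$ wherever the right derivative exists.*

**Proof.** The derivative of $\|\gamma-y\|^2$ is $2\langle-\gamma',y-\gamma\rangle$, which proves necessity. Conversely, let $\gamma'_+(s)$ exist and let $y\in W_T(\gamma(s))$. Then $y\in W_T(\gamma(\cdot))$ near $s$, so $\langle-\gamma'_+(s),y-\gamma(s)\rangle\le0$. ■

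Consequently an arc remains an arc when it is parametrized by length, and an arc which meets $Z$ is constant afterwards. By Proposition 5, $T$ and $\overline T$ have the same arcs, so the lemma also holds with $W_{\overline T}$ in place of $W_T$.

For $\delta\ge0$, we call a 1-Lipschitz curve $\alpha$ in $K$ a *$\delta$-arc* if for almost every $s$ there is $z\in K$ with $\|z-\alpha(s)\|\le\delta$ and $-\alpha'(s)\in\overline T(z)$.

**Lemma 9** *Let $\alpha,\beta$ be $\delta$-arcs on $[0,+\infty)$. There are nondecreasing functions $a,b:[0,+\infty)\to[0,+\infty)$ such that $a(\tau)+b(\tau)=\tau$ and*

$$\tau\mapsto\|\alpha(a(\tau))-\beta(b(\tau))\|^2-4\delta\tau$$

*is nonincreasing.*

**Proof.** Set $\varphi(a,b)=\|\alpha(a)-\beta(b)\|^2$. Call a parameter value good if the condition defining a $\delta$-arc holds there. For good $a$ and $b$,

$$\partial_1\varphi(a,b)=2\langle-\alpha'(a),\beta(b)-\alpha(a)\rangle,\qquad \partial_2\varphi(a,b)=2\langle-\beta'(b),\alpha(a)-\beta(b)\rangle.$$

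Quasimonotonicity of $\overline T$ therefore gives

$$\min\{\partial_1\varphi(a,b),\partial_2\varphi(a,b)\}\le4\delta. \tag{6}$$

Fix $h>0$. We claim that for all $a,b\ge0$,

$$\min\{\varphi(a+h,b),\varphi(a,b+h)\}\le\varphi(a,b)+(4\delta+2h)h. \tag{7}$$

Otherwise there are good $a'\in[a,a+h]$ and $b'\in[b,b+h]$ such that $\partial_1\varphi(a',b)$ and $\partial_2\varphi(a,b')$ both exceed $4\delta+2h$. The functions $\partial_1\varphi(a',\cdot)$ and $\partial_2\varphi(\cdot,b')$ are 2-Lipschitz, so (6) fails at $(a',b')$.

By (7) there is an infinite staircase from $(0,0)$, with steps of length $h$, along which $\varphi$ increases by at most $(4\delta+2h)h$ per step. Parametrize it by $\tau=a+b$. Its coordinates are nondecreasing and 1-Lipschitz. As $h\to0$, a subsequence of these staircases converges locally uniformly, and the limit has the required property. ■

**Proposition 10** *Two unit speed arcs with the same initial point coincide on their common interval of definition. At most one orbit starts at each point. If an orbit starts at every point of $K$, the orbits form a contraction flow whose set of rest points is $Z$.*

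**Proof.** Apply Lemma 9 with $\delta=0$ to two unit speed arcs $\alpha,\beta$ with $\alpha(0)=\beta(0)$. Then $\alpha(a(\tau))=\beta(b(\tau))$. Comparing lengths, we get $a(\tau)=b(\tau)$ until one of the arcs ends. This proves the first assertion. Since a unit speed arc cannot continue from a point of $Z$, orbits are unique, and those of length zero start exactly at the points of $Z$.

A tail of an orbit is an orbit, so (F1) holds. For (F2), use Lemma 9 until one of the two orbits ends, if this happens. Its endpoint lies in $Z$, so by Lemma 8 the other orbit can then be traversed alone. ■

In the last case of the proposition we say that $T$ *generates* the flow.

The next result is the analogue of the exponential formula. By (2), part (i) applies to the proximal point algorithm of [16] with the Bregman function $\frac12\|\cdot\|^2$. The cutting planes of the iterates serve as a clock for the orbit.

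**Theorem 11** *Let $\gamma$ be an orbit, $x_0=\gamma(0)$ and $r>0$. Let $x_k\in K$ satisfy*

$$p_k:=x_{k-1}-x_k\in\overline T(x_k),\qquad\|p_k\|\le r\qquad(k\ge1).$$

*Set $s_0=0$ and $s_k=\inf\{s\ge s_{k-1}:\langle p_k,\gamma(s)-x_k\rangle\le0\}\in[0,+\infty]$.*

*(i) If $s_k<+\infty$, then $\|x_k-\gamma(s_k)\|^2+\sum_{j=1}^k\|p_j\|^2\le2rs_k$.*

*(ii) If $x_k=R_r^kx_0$ for all $k$, there is a nondecreasing integer valued function $k(s)$ with $1\le k(s)\le1+2s/r$ such that*

$$\|\gamma(s)-R_r^{k(s)}x_0\|\le\sqrt{2rs}+r\qquad\text{for all }s\ge0.$$

**Proof.** (i) For $s_{k-1}\le s<s_k$ we have $x_k\in V_{\overline T}(\gamma(s))$, so $\|\gamma(\cdot)-x_k\|$ is nonincreasing on this interval. With $g=\gamma(s_{k-1})$ we get

$$\|\gamma(s_k)-x_k\|^2\le\|g-x_k\|^2=\|g-x_{k-1}\|^2-\|p_k\|^2+2\langle p_k,g-x_k\rangle.$$

Moreover $\langle p_k,g-x_k\rangle\le\langle p_k,g-\gamma(s_k)\rangle\le r(s_k-s_{k-1})$. Summation gives (i).

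(ii) Let $k=k(s)$ be the least integer $k\ge1$ such that $s_k>s$ or $x_k\in Z$. For $1\le j<k$ we have $s_j\le s$ and $\|p_j\|=r$. By (i), $k$ is finite and $(k-1)r^2\le2rs$. In both cases $\|\gamma(\cdot)-x_k\|$ is nonincreasing on $[s_{k-1},s]$. Hence

$$\|\gamma(s)-x_k\|\le\|\gamma(s_{k-1})-x_{k-1}\|+r\le\sqrt{2rs}+r.\qquad■$$

# 4 The generation theorem

We first recover a map from a family of curves. For later use we allow curves which are only continuous.

**Definition 12** *Let $Z\subseteq K$, and let $\mathcal C$ be a set of continuous curves in $K$, each defined on a nondegenerate compact interval and constant on no nondegenerate subinterval. We call $\mathcal C$ a contracting family with rest set $Z$ if:*

*(C1) it is closed under restriction to nondegenerate compact subintervals, and every point of $K\setminus Z$ is the initial point of a curve of $\mathcal C$;*

*(C2) the distance to each point of $Z$ is nonincreasing along each curve of $\mathcal C$;*

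*(C3) any two curves of $\mathcal C$ can be traversed from their initial points, continuously and without backtracking, with nonincreasing distance, until one of them ends.*

The nondegenerate compact pieces of the curves of a contraction flow form a contracting family, whose rest set is the set of rest points.

Given a contracting family, let $G(x)$ be the set of vectors $-\gamma'_+(0)$, where $\gamma$ is a rectifiable curve of the family which starts at $x$, is parametrized by length, and has a right derivative at $0$.

**Proposition 13** *If every curve of a contracting family has a rectifiable initial piece, then $G$ is m-pseudomonotone and $S_M(G,K)=Z$. Every rectifiable curve of the family, parametrized by length, is an arc of $G$.*

**Proof.** Let $u\in G(x)$ and $v\in G(y)$ come from curves $\alpha$ and $\beta$. Then

$$\|\alpha(a)-\beta(b)\|^2=\|x-y\|^2+2a\langle u,y-x\rangle+2b\langle v,x-y\rangle+o(a+b).$$

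By (C3) the two inner products cannot both be positive, so $G$ is quasimonotone. By (C2), $Z\subseteq S_M(G,K)$. By (C1), every rectifiable curve of the family, parametrized by length, satisfies $-\gamma'\in G(\gamma)$ almost everywhere.

Suppose that $w\notin Z$ is a local Minty solution, and take a short rectifiable curve $\gamma$ of the family starting at $w$. Then $\|\gamma-w\|^2$ has a nonpositive derivative almost everywhere. So $\gamma$ is constant, a contradiction. All assertions follow. ■

**Theorem 14** *(i) An m-pseudomonotone map $T$ generates a contraction flow if and only if*

$$\limsup_{N\to+\infty}\ \max_{k\le N}\|R_{1/N}^kx-x\|>0\qquad\text{for every }x\in K\setminus S_M(T,K). \tag{8}$$

*(ii) Every contraction flow on $K$ is generated by exactly one saturated m-pseudomonotone map.*

**Proof.** (i) Let $Z=S_M(T,K)$ and $x\in K\setminus Z$. If an orbit $\gamma$ starts at $x$, choose $s\in(0,1/4]$ with $\gamma(s)\ne x$. Theorem 11(ii) with $r=1/N$ gives the inequality in (8).

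Conversely, assume (8). Let $P_N$ be the polygonal curve through the points $R_{1/N}^kx$, parametrized by length. There is $\eta>0$ such that, for infinitely many $N$, this curve reaches distance $2\eta$ from $x$ for the first time at some $t_N\le1$. We consider only these $N$, and stop $P_N$ at $t_N$. It is a $(1/N)$-arc. Let $\sigma_N$ be the first time at which it is at distance $\eta$ from $x$.

Let $N'\ge N\ge8/\eta^2$. Synchronize $P_N$ and $P_{N'}$ by Lemma 9 until one of them ends, which happens at some $\tau\le2$. Their distance stays at most $\sqrt{8/N}\le\eta$. At the final moment both points are therefore at distance at least $\eta$ from $x$. It follows that $P_{N'}([0,\sigma_{N'}])$ lies within $\sqrt{8/N}$ of the compact set $P_N([0,t_N])$.

Thus the union of the sets $P_N([0,\sigma_N])$ is totally bounded. By the Arzelà–Ascoli theorem, a subsequence of the curves $P_N(\min\{\cdot,\sigma_N\})$ converges uniformly on $[0,1]$ to a 1-Lipschitz curve $\gamma$, with $\gamma(0)=x$ and $\|\gamma(1)-x\|=\eta$.

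We check that $\gamma$ is an arc. Let $y\in W_T(\gamma(s))$ for all $s$ in a compact interval $J$. Then $y\in W_T(z)$ for all $z\in K$ within some positive distance of $\gamma(J)$. So for large $N$ in the subsequence, each side $[x_{k-1},x_k]$ used during $J$ satisfies $\langle x_{k-1}-x_k,y-x_k\rangle\le0$. The distance to $y$ is nonincreasing along such a side. This property passes to the limit, and Lemma 8 applies.

Hence a unit speed arc of positive length starts at every point outside $Z$. By Proposition 10, the unit speed arcs starting at $x$ fit together into a maximal one. If its length is finite, it has an endpoint in $K$. This endpoint lies in $Z$, since otherwise the arc could be prolonged. So the maximal arc is an orbit, and Proposition 10 gives the flow.

(ii) Given a contraction flow with set of rest points $Z$, define $G$ from its compact pieces. By Proposition 13 the curves of the flow are arcs of $G$. By (F1), those of finite length end in $Z=S_M(G,K)$. Hence $G$ generates the flow, and so does $\overline G$.

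Let a saturated m-pseudomonotone map $T$ generate the same flow. Then $S_M(T,K)=Z$, and $G\subseteq T$ by Lemma 8. Proposition 5 gives first $T\subseteq\overline G$, and then $T=\overline T=\overline G$. ■

We will verify (8) by means of the following lemma.

**Lemma 15** *Let $T$ be m-pseudomonotone, $Z=S_M(T,K)$ and $x\in K\setminus Z$. Suppose that there are $y\in H$, $\rho>0$ and $\eta\in(0,d(x,Z))$ such that, for all $r>0$ and $k\ge1$, the points $x_k=R_r^kx$ satisfy*

$$\|x_k-x\|\le\eta\ \Rightarrow\ \langle x_{k-1}-x_k,x_k-y\rangle\ge\rho r. \tag{9}$$

*Then the inequality in (8) holds at $x$.*

**Proof.** Let $r=1/N$ and suppose that $\|x_k-x\|\le\eta$ for all $k\le N$. Then $\|x_{k-1}-y\|^2\ge\|x_k-y\|^2+2\rho r$. Summing, we get

$$2\rho\le\|x-y\|^2-\|x_N-y\|^2\le2\|x-y\|\,\|x-x_N\|.$$

So in every case the maximum in (8) has a positive lower bound independent of $N$. ■

**Theorem 16** *Let $\dim H<+\infty$. Then every m-pseudomonotone map, and in particular every pseudomonotone map with nonempty values on $K$, generates a contraction flow. This defines a bijection between the saturated m-pseudomonotone maps and the contraction flows on $K$.*

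**Proof.** By Theorem 14 it suffices to verify (8), and we may assume that $T=\overline T$. Note that $R_rz\in V_T(z)$ whenever $R_rz\ne z$.

Let $x\in K\setminus Z$ and let $L$ be the affine hull of $W_T(x)$. It contains $x$, because $R_rx\to x$ as $r\to0$. Set

$$C=\{z\in K\cap L:W_T(z)\subseteq L\}.$$

Then $x\in C$, and for $z\in C$ the cone $T(z)$ contains every vector orthogonal to $L$.

We claim that $V_T(z)\subseteq C$ for $z\in C$. Let $z'\in V_T(z)$, so that $z'\in L$. Suppose that there is $q\in W_T(z')\setminus L$. Since $Z\subseteq L$, we have $q\in V_T(z')$. For small $t>0$, the point $w=z'+t(z-z')\in L$ satisfies $q,z'\in V_T(w)$. For small $\varepsilon>0$ the same is true of $w'=w+\varepsilon(q-w)$, and $w'\notin L$. The component of $w'-z$ orthogonal to $L$ is nonzero and belongs to $T(z)$, so $z\in V_T(w')$ as well. Then $w'\in\operatorname{conv}V_T(w')$, contrary to (5). This proves the claim.

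It follows that all points $x_k=R_r^kx$ lie in $L$. Choose a finite set $F\subseteq W_T(x)$ with affine hull $L$. Its convex hull contains a closed ball of $L$, with center $y$ and radius $\rho>0$. Choose $\eta\in(0,d(x,Z))$ such that $F\subseteq W_T(z)$ for all $z\in K$ with $\|z-x\|\le\eta$.

Let $\|x_k-x\|\le\eta$. The vector $p=x_{k-1}-x_k\in T(x_k)$ has norm $r$ and is parallel to $L$. Therefore $\langle p,y+\rho p/r-x_k\rangle\le0$, which is (9). ■

Kōmura [20] proved that no differentiability has to be assumed of a contraction semigroup. Here is the corresponding result for flows in finite dimensions.

**Theorem 17** *Let $\dim H<+\infty$, and let $\mathcal C$ be a contracting family with rest set $Z$. Then every curve of $\mathcal C$ has a rectifiable initial piece. Consequently there is an m-pseudomonotone map, with Minty solution set $Z$, such that every curve of $\mathcal C$ begins, up to parametrization, with a piece of an orbit of this map.*

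**Proof.** The second assertion follows from the first, Propositions 10 and 13, and Theorem 16. We prove the first by induction on $\dim K$. There is nothing to prove if $\dim K=0$. Passing to the affine hull, we assume that $\operatorname{int}K\ne\emptyset$. We parametrize curves on $[0,1]$.

*Step 1: directions of chords.* Let $P(y)$ be the compact set of all limits of vectors

$$\frac{\beta_k(0)-\beta_k(1)}{\|\beta_k(0)-\beta_k(1)\|},$$

where the curves $\beta_k\in\mathcal C$ have distinct endpoints and converge uniformly to the point $y$. In this proof, $V(w)$ denotes the set of $y\in K$ with $\langle v,w-y\rangle>0$ for some $v\in P(y)$. We let $A(w)$ be the set of $p\in K$ such that the distance to $p$ is nonincreasing along all curves of $\mathcal C$ contained in some neighborhood of $w$.

The set $A(w)$ is convex and contains $Z$, and $\{w:p\in A(w)\}$ is open in $K$. By (C1), $w\in A(w)$ implies $w\in Z$. Together with (C2), this shows that $Z$ is closed. Also by (C2), $V(w)=\emptyset$ for $w\in Z$.

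We claim that $V(w)\subseteq A(w)$. Let $v\in P(y)$ be obtained from curves $\beta_k$, and let $\alpha\in\mathcal C$ lie in the half-space $\langle v,\cdot-y\rangle>0$. Suppose that $\|\alpha(1)-y\|>\|\alpha(0)-y\|$. For large $k$, the function $\varphi(a,b)=\|\alpha(a)-\beta_k(b)\|^2$ satisfies $\varphi(1,b)>\varphi(0,b)$ for all $b$, and

$$\varphi(a,1)-\varphi(a,0)=2\Big\langle\beta_k(0)-\beta_k(1),\ \alpha(a)-\tfrac{\beta_k(0)+\beta_k(1)}2\Big\rangle>0$$

for all $a$. So no minimizer of $\varphi$ on $[0,1]^2$ has $a=1$ or $b=1$. But (C3), applied to the tails starting at a minimizer, produces such a minimizer. This proves the claim.

Set $C_0=\{x\in K:0\in\operatorname{conv}P(x)\}$. If $x\notin C_0$, separation and compactness of the unit sphere give a vector $e$ such that

$$\langle e,\alpha(0)-\alpha(1)\rangle\ge\|\alpha(0)-\alpha(1)\|$$

for all $\alpha\in\mathcal C$ in a neighborhood of $x$. Applying this to their pieces, we see that these curves are rectifiable. Parametrized by length, they satisfy $-\alpha'\in P(\alpha)$ almost everywhere. Differentiating the distance to a point $p\in K$, we obtain

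$$w\notin C_0,\ p\notin A(w)\ \Rightarrow\ w\in\operatorname{cl}V(p). \tag{10}$$

*Step 2: a convex set containing $C_0$.* Let $C$ be the set of $x\in K$ for which the open set $\{w:x\in A(w)\}$ is dense in $K$. It is convex and contains $Z$. It also contains $C_0$. Indeed, if $0=\sum\lambda_iv_i$ with $\lambda_i>0$ and $v_i\in P(x)$, then $x\in V(w)$ whenever $\langle v_1,w-x\rangle\ne0$.

Suppose that $\operatorname{int}C\ne\emptyset$. In a full-dimensional simplex with vertices in $C$, a dense set of points $w$ satisfies $w\in A(w)$. Since $Z$ is closed, it follows that $C\subseteq Z$. By (C2), no curve of $\mathcal C$ starts in $Z$. Hence none starts in $C_0$, and the assertion follows from Step 1. From now on we assume that $\operatorname{int}C=\emptyset$.

*Step 3: invariance of $\operatorname{cl}C$.* We show that $V(x)\subseteq C$ for $x\in C$. Suppose that $y\in V(x)\setminus C$. There is a nonempty open set $U\subseteq K\setminus\operatorname{cl}C$ such that $y\notin A(w)$ for all $w\in U$. By (10), $U\subseteq\operatorname{cl}V(y)$. So $V(y)$ contains a finite set $F$ whose convex hull has interior points.

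For small $t>0$, all $w\in K$ near $y+t(x-y)$ satisfy $F\cup\{y\}\subseteq V(w)$. Among them we can choose $w$ in the interior of $\operatorname{conv}(F\cup\{x,y\})$ with $x\in A(w)$. Then $w\in A(w)$, so $w\in Z$. This contradicts $V(w)\ne\emptyset$.

By (10), it follows that $C\subseteq A(w)$ for all $w\in K\setminus\operatorname{cl}C$. The distance to $C$ is therefore nonincreasing along every curve of $\mathcal C$ lying outside $\operatorname{cl}C$. Hence curves which start in $\operatorname{cl}C$ stay there. They form a contracting family on a convex set of smaller dimension, and the induction hypothesis applies to them. All other curves start outside $C_0$ and are covered by Step 1. ■

Neither Theorem 16 nor Theorem 17 extends to infinite dimensions.

**Example 18** (i) In $K=H=L^2[0,1]$, consider the curves $t\mapsto f\mathbf 1_{[t,1]}$, with their intervals of constancy removed. Their pieces form a contracting family with rest set $\{0\}$; for (C3), truncate both functions at the same $t$. A piece whose endpoints are at distance $c$ splits into $n$ orthogonal increments of norm $c/\sqrt n$. So every piece has infinite length.

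(ii) Let $e_0,e_1,\dots$ be an orthonormal basis of $H$, and let

$$K=\{x:|\langle x,e_k\rangle|\le1/k\text{ for all }k\ge1\}.$$

For $k\ge1$ set $p_k=e_0+\sqrt k\,e_k$ and $q_k=-\sum_{j\ge k}j^{-3/2}p_j$, and let $p_\infty=e_0$. The segments $[q_{k+1},q_k]$, together with the point $0$, form a simple compact curve $\Gamma\subseteq K$ from $0$ to $q_1$. The $k$-th segment has length at least $1/k$.

Since all products $\langle p_j,p_k\rangle$ are positive, each $\langle p_k,\cdot\rangle$ decreases strictly along $\Gamma$. Let $g_k$ be the increasing homeomorphism of $\mathbb R$ such that $f_k:=g_k(\langle p_k,\cdot\rangle)$ equals $f_\infty:=\langle e_0,\cdot\rangle$ on $\Gamma$, and which has slope one outside $\langle p_k,\Gamma\rangle$. Then $|f_k-f_\infty|\le2/\sqrt k$ on $K$. So $f=\max_{1\le k\le\infty}f_k$ is attained at every point of $K$, and

$$T(x)=\{p_k:f_k(x)=f(x)\}$$

is nonempty.

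The map $T$ is pseudomonotone. Indeed, if $p_k\in T(x)$, $p_j\in T(y)$ and $\langle p_k,y-x\rangle\ge0$, then $f_j(y)\ge f_k(y)\ge f_k(x)\ge f_j(x)$. On $\Gamma$ the set $T(x)$ contains every $p_k$. Hence $0\notin S_M(T,K)$, and the part of $\Gamma$ from $q_k$ to $q_1$ is an arc.

Suppose that a unit speed arc $\beta$ starts at $0$ and has positive length less than $\|q_1\|/2$. Synchronize it with the arc from $q_k$ to $q_1$. The distance stays at most $\|q_k\|$, so for large $k$ the arc $\beta$ ends first. Letting $k\to\infty$, we find that $\beta$ lies in $\Gamma$. It then covers all but finitely many of the segments and has infinite length, a contradiction. Thus no orbit of $T$ starts at $0$.

# 5 Pseudomonotone differential inclusions

We now return to an arbitrary Hilbert space and make the following assumption:

(U) $T$ is pseudomonotone, has nonempty, convex, weakly compact values on $K$, and is upper semicontinuous from the norm topology to the weak topology.

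We recall some standard consequences. The map $T$ sends compact sets to weakly compact sets, so it is locally bounded. If $x_k\to x$ and $u_k\in T(x_k)$, a subsequence of $\{u_k\}$ converges weakly to an element of $T(x)$. By Minty's lemma for pseudomonotone maps, $Z=S_M(T,K)$ equals $S(T,K)$.

**Lemma 19** *Assume (U) and let $x\in K\setminus Z$. There are $y\in K$, $c>0$, $M>0$ and $\eta\in(0,d(x,Z))$ such that*

$$\|u\|\le M,\quad\langle u,z-y\rangle\ge c\qquad\text{whenever }u\in T(z),\ \|z-x\|\le\eta. \tag{11}$$

*Moreover, $\overline T(x)=\mathbb R_+T(x)+N_K(x)$.*

**Proof.** Take $y\in V_T(x)$. Pseudomonotonicity gives $\langle u,x-y\rangle>0$ for all $u\in T(x)$. The properties recalled above then give (11).

The convex cone $P=\mathbb R_+T(x)+N_K(x)$ is closed. Indeed, if $t_ku_k+\nu_k$ converges, with $t_k\ge0$, $u_k\in T(x)$ and $\nu_k\in N_K(x)$, then $ct_k\le\langle t_ku_k+\nu_k,x-y\rangle$. So $\{t_k\}$ is bounded, and we can pass to weak limits.

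By (2), $P\subseteq\overline T(x)$. Let $p\notin P$. There is $d$ with $\langle p,d\rangle>0$ and $\langle q,d\rangle\le0$ for all $q\in P$. In particular, $d$ belongs to the closure of $\mathbb R_+(K-x)$. After adding to $d$ a small positive multiple of $y-x$, we have

$$\langle p,d\rangle>0>\max_{u\in T(x)}\langle u,d\rangle.$$

After a small perturbation and a rescaling, we may also assume that $x+d\in K$. By upper semicontinuity, $x+td\in V_T(x)$ for small $t>0$. Hence $p\notin\overline T(x)$. ■

Let $\gamma$ be an orbit of length $\ell$. By the lemma, for almost every $s\in(0,\ell)$,

$$-\gamma'(s)=tu+\nu,\qquad u\in T(\gamma(s)),\quad\nu\in N_K(\gamma(s)),\quad t\|u\|\ge1. \tag{12}$$

The last inequality holds for every such representation with $t\ge0$. Indeed, $\langle\nu,\gamma(\cdot)\rangle$ has a maximum at $s$, so $\langle\nu,\gamma'(s)\rangle=0$.

**Theorem 20** *Assume (U). Then $T$ generates a contraction flow whose set of rest points is $S(T,K)$. For every $x_0\in K$ the following hold.*

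*(i) Inclusion (1) has a locally Lipschitz solution on an interval $[0,\theta^*)$, $\theta^*>0$, which runs through the whole orbit of $x_0$, except possibly its endpoint. If $S(T,K)\ne\emptyset$ and $T$ is bounded on bounded sets, one can take $\theta^*=+\infty$.*

*(ii) Every locally absolutely continuous solution of (1) has the form*

$$x(\theta)=\gamma_{x_0}\Big(\int_0^\theta\|x'\|\Big).$$

**Proof.** Let $x\in K\setminus Z$, take $y,c,M,\eta$ from Lemma 19, and let $x_k=R_r^kx$. If $\|x_k-x\|\le\eta$, then $x_{k-1}-x_k=tu+\nu$ with $t\ge0$, $u\in T(x_k)$ and $\nu\in N_K(x_k)$. Since $\langle\nu,x_{k-1}-x_k\rangle\le0$, we get $r^2\le tMr$. Therefore

$$\langle x_{k-1}-x_k,x_k-y\rangle\ge tc\ge cr/M.$$

This is (9), and Theorem 14 gives the flow.

(i) For $x_0\in Z$ take the constant solution. Otherwise let $\gamma=\gamma_{x_0}$ and $\ell=\ell_{x_0}$. The set of $(x,p,t)\in K\times H\times\mathbb R_+$ with $p\in tT(x)+N_K(x)$ is closed. So the least such $t$ is a lower semicontinuous function of $(x,p)$, and its value $t(s)$ at $(\gamma(s),-\gamma'(s))$ is measurable in $s$.

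By (11) and (12), locally on $[0,\ell)$ and almost everywhere,

$$1/M\le t(s)\le\|\gamma(s)-y\|/c.$$

Thus $\theta(s)=\int_0^st$ is a locally bi-Lipschitz map of $[0,\ell)$ onto an interval $[0,\theta^*)$, and $\gamma\circ\theta^{-1}$ solves (1).

If $T$ is bounded on the orbit, then $t(s)$ has a positive lower bound and the solution is Lipschitz. In that case, either $\theta^*=+\infty$, or $\ell<+\infty$ and we extend the solution by the constant $\gamma(\ell)\in S(T,K)$. Finally, the orbit is bounded when $Z\ne\emptyset$, by Lemma 8.

(ii) By (2) a solution is an arc. Parametrize it by length and apply Proposition 10. ■

For continuous maps the converse can be stated in terms of pseudomonotonicity itself.

**Corollary 21** *Let $T:K\to H$ be continuous. Suppose that there is a contraction flow whose set of rest points is $S(T,K)$ and whose curves satisfy $-\gamma'\in\mathbb R_+T(\gamma)+N_K(\gamma)$ almost everywhere. Then $T$ is pseudomonotone on $\operatorname{int}K$. In particular, for $K=H$ such a flow exists if and only if $T$ is pseudomonotone.*

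**Proof.** If $x\in\operatorname{int}K$ and $T(x)\ne0$, then $G(x)=\{T(x)/\|T(x)\|\}$. By Proposition 13, $T$ is quasimonotone on $\operatorname{int}K$, and $\langle T(x),y-x\rangle\le0$ whenever $x\in\operatorname{int}K$ and $T(y)=0$.

Let $x,y\in\operatorname{int}K$ with $\langle T(x),y-x\rangle>0$. Then $T(y)\ne0$. For small $\varepsilon>0$, the point $x'=x+\varepsilon T(y)$ also satisfies $\langle T(x'),y-x'\rangle>0$. Hence $\langle T(y),y-x'\rangle\ge0$, which gives $\langle T(y),y-x\rangle>0$. The last assertion now follows from Theorem 20 and (12). ■

# 6 The projection method and the cutting plane property

In this section we assume that one of the following holds:

(H1) $\dim H<+\infty$ and $T$ satisfies (U);

(H2) $T:K\to H$ is pseudomonotone and norm continuous, and $\operatorname{int}K\ne\emptyset$.

Both imply (U). Orbits of finite length are extended by their final value. We first show that no orbit stays a fixed distance behind a cutting plane.

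**Lemma 22** *Let $\gamma$ be an orbit, $x\in K$, $p\in\mathbb R_+T(x)+N_K(x)$, $s_0\ge0$ and $\varepsilon>0$. There is $s_1\ge s_0$ such that $\langle p,\gamma(s_1)-x\rangle\le\varepsilon$ and $\|\gamma(\cdot)-x\|$ is nonincreasing on $[s_0,s_1]$.*

**Proof.** By Lemma 8, the distance to $x$ is nonincreasing as long as $\langle p,\gamma(s)-x\rangle>\varepsilon$. Suppose that this inequality holds for all $s\ge s_0$. Then there are $v\in T(x)$ and $\delta,D>0$ such that, for $s\ge s_0$, the orbit lies in

$$E=\{z\in K:\|z-x\|\le D,\ \langle v,z-x\rangle\ge\delta\}.$$

Since $E\cap Z=\emptyset$, the orbit has infinite length. It suffices to find $y$ and $\rho>0$ with $\langle-\gamma',\gamma-y\rangle\ge\rho$ almost everywhere on $[s_0,+\infty)$, because $\|\gamma-y\|^2$ would then become negative.

Under (H1) the graph of $T$ over $E$ is compact, and pseudomonotonicity gives $\langle u,z-x\rangle>0$ on it. So $\langle u,z-x\rangle\ge c>0$ and $\|u\|\le M$ on this graph, for suitable constants. By (12) we can take $y=x$ and $\rho=c/M$.

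Under (H2), all $x'\in K$ near $x$ satisfy $\langle T(x'),z-x'\rangle>0$ for every $z\in E$. These points $x'$ include a closed ball with center $y$ and radius $\rho>0$. This ball lies in $V_T(\gamma(s))$, so $\langle-\gamma',y-\rho\gamma'-\gamma\rangle\le0$, as required. ■

The next theorem shows that two orbits can both be traversed to the end, at an arbitrarily small cost. It also shows that the projection method stays near an orbit, with a bound that involves neither the dimension nor a modulus of continuity of $T$.

**Theorem 23** *Assume (H1) or (H2).*

*(i) For all $x,y\in K$ and $\varepsilon>0$ there are continuous nondecreasing maps $a,b$ of $[0,+\infty)$ onto itself such that*

$$\|\gamma_x(a(\tau))-\gamma_y(b(\tau))\|\le\|x-y\|+\varepsilon\qquad\text{for all }\tau\ge0.$$

*That is, the Fréchet distance of two orbits equals the distance of their initial points.*

*(ii) Let $x_0\in K$, and let $x_{k+1}$ be the projection of $x_k-p_k$ onto $K$, where $p_k\in\mathbb R_+T(x_k)$. Then for every $k$,*

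$$d\big(x_k,\gamma_{x_0}([0,+\infty))\big)^2\le\sum_{j<k}\|p_j\|^2.$$

**Proof.** (i) Write $\alpha=\gamma_x$, $\beta=\gamma_y$ and $\varphi(a,b)=\|\alpha(a)-\beta(b)\|^2$. By a path we mean a continuous path in $[0,+\infty)^2$ with nondecreasing coordinates. Fix $(a_0,b_0)$. For $B\ge b_0$, let $m(B)$ be the infimum of $\max\varphi$ along paths from $(a_0,b_0)$ to a point with second coordinate $B$. Then $m$ is nondecreasing and $\sqrt m$ is 1-Lipschitz.

For almost every $B$, the vector $p=-\beta'(B)$ exists and lies in $\mathbb R_+T(\beta(B))+N_K(\beta(B))$. Fix such a $B$, and set

$$\omega(h)=\sup_{0\le h'\le h}\|\beta(B)-\beta(B+h')-h'p\|=o(h).$$

Given $\delta\in(0,1)$, take a path ending at level $B$ on which $\varphi\le m(B)+\delta$. By Lemma 22 we can prolong it horizontally, keeping this bound, to a point $(a',B)$ with $\langle p,\alpha(a')-\beta(B)\rangle\le\delta$. For $0\le h'\le h$ we then have

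$$\varphi(a',B+h')\le m(B)+\delta+2\delta h+2\omega(h)\sqrt{m(B)+1}+h^2.$$

Letting $\delta\to0$ gives $m(B+h)\le m(B)+o(h)$. So $m'=0$ almost everywhere, and $m$ is constant, equal to $\varphi(a_0,b_0)$.

Thus, from any point, we can advance the second coordinate by one with an arbitrarily small increase of the distance. By symmetry the same holds for the first coordinate. Alternating these two operations, with increases of sum at most $\varepsilon$, proves (i).

(ii) Let $\gamma=\gamma_{x_0}$, $\varepsilon>0$ and $s_0=0$. Given $s_k$, Lemma 22 applied to $x_k$ and $p_k$ yields $s_{k+1}\ge s_k$ such that

$$\|x_{k+1}-\gamma(s_{k+1})\|^2\le\|x_k-p_k-\gamma(s_{k+1})\|^2\le\|x_k-\gamma(s_k)\|^2+2\varepsilon+\|p_k\|^2.$$

Sum these inequalities up to a fixed index and let $\varepsilon\to0$. ■

Finally, recall from [16] that pseudomonotone$_*$ maps have the cutting plane property: if $z\in S(T,K)$, $w\in K$ and $\langle u,z-w\rangle\ge0$ for some $u\in T(w)$, then $w\in S(T,K)$. By a familiar argument (compare [5]), this property makes the orbits converge in finite dimensions. Theorem 23 shows how the limit depends on the initial point, and which solution the projection method selects when its steps are small.

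**Corollary 24** *Assume (H1), and let $T$ be pseudomonotone$_*$ with $S(T,K)\ne\emptyset$. Then $Q(x)=\lim_{s\to+\infty}\gamma_x(s)$ exists for every $x\in K$, and $Q$ is a nonexpansive retraction of $K$ onto $S(T,K)$. If a solution $\bar x$ is a limit point of a sequence as in Theorem 23(ii), then*

$$\|\bar x-Q(x_0)\|^2\le\sum_{j=0}^{+\infty}\|p_j\|^2.$$

**Proof.** An orbit of finite length ends at a solution. Let $\gamma$ be an orbit of infinite length and let $z\in S(T,K)$. The orbit is bounded, so $T$ is bounded on it by some $M$. In the notation of (12),

$$-\tfrac12\tfrac d{ds}\|\gamma-z\|^2\ge\tfrac1M\langle u,\gamma-z\rangle\ge0.$$

The left side is integrable. Hence there are $s_k\to+\infty$ and $u_k\in T(\gamma(s_k))$ with $\langle u_k,\gamma(s_k)-z\rangle\to0$. Passing to a subsequence, we get $\gamma(s_k)\to w$ and $u_k\to u\in T(w)$, with $\langle u,z-w\rangle=0$. By the cutting plane property $w\in S(T,K)$, and Lemma 8 gives $\gamma(s)\to w$.

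The map $Q$ fixes $S(T,K)$, is constant on each orbit, and is nonexpansive by Theorem 23(i). So Theorem 23(ii) gives $\|Q(x_k)-Q(x_0)\|^2\le\sum_j\|p_j\|^2$ for all $k$. The last assertion follows by passing to the limit along a subsequence. ■
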